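# Discrimination distance and the invertibility of linear processes with infinite variance

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $Y$ be obtained from an i.i.d. sequence $X$ by a convergent linear filter. If the transfer function is nonzero almost everywhere, then $X$ is a measurable function of $Y$, with no moment assumption. If $E\log(1+|X_0|)<\infty$, the past of $Y$ determines every convergent linear form in $X$ that it would determine in the finite variance case. Outer filters are then causally invertible, and divergence of the Szegő integral makes $Y$ deterministic. The converses hold when $X_0$ has finite Fisher information. For symmetric stable innovations of any index below 2 the recovery may have to be nonlinear, and in the statement on determinism no weaker moment than the logarithm will do. Under regularity assumptions we deduce the entropy rate of $Y$ and its Kullback-Leibler rate against ARMA models, with spectral zeros allowed.

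## 1. Introduction

### 1.1. The question

Kanter [11] bounds the discrimination distance between two autoregressive processes with infinite variance. His first step, (3.10) in [11], adds the past innovations to the observations and appeals to the inequality

$$K(T(X'):T(X))\le K(X':X). \tag{1.1}$$

We ask when the innovations add anything. For which linear filters $T$ is (1.1) an equality whenever its right side is finite? Equivalently, when does a linear process determine its innovations?

With finite variance the relevant tools are the theorems of Wiener, Beurling and Szegő on closed spans in $\ell^2$. For stable innovations of index $\lambda<2$, linear operations are governed by closed spans in $\ell^\lambda$ instead, and these behave much worse. For $1<\lambda<2$, Lev and Olevskii [13] showed that the zero set of the transfer function does not even decide whether the shifts of a filter span $\ell^\lambda$.

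An observer need not use linear operations, however. Let $Y_t=X_t-X_{t-1}$ with Cauchy innovations. No sequence of linear combinations of the $Y_t$ converges to $X_0$. Yet the median of the sums $Y_0+\dots+Y_{1-k}=X_0-X_{-k}$, $1\le k\le n$, does converge to $X_0$. We show that this is the general situation: measurability is governed by $\ell^2$, whatever the tail index.

### 1.2. Preliminary definitions

Throughout, $X=(X_j:j\in\mathbb Z)$ is an i.i.d. real sequence. For a real sequence $b$, let $b^L$ be its restriction to $[-L,L]$. We call $b$ *admissible* if $0\ne b\in\ell^2$ and

$$(b*X)_t=\lim_{L\to\infty}\sum_{|k|\le L}b_kX_{t-k}$$

exists a.s. For symmetric $\lambda$-stable innovations this means $0<N_\lambda(b)<\infty$, where $N_\lambda(b)=\sum|b_k|^\lambda$. We call $b$ *causal* if $b_k=0$ for $k<0$. For $Y=b*X$ we put $\mathcal Y_t=\sigma(Y_s:s\le t)$ and $\mathcal Y=\sigma(Y_s:s\in\mathbb Z)$. All σ-fields are completed.

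The transfer function is $\hat b(z)=\sum b_kz^k$, and $\int g$ denotes the mean of $g$ over the unit circle. In $L^2$ of the circle put

$$\mathcal L(b)=\overline{\operatorname{span}}\{z^m\hat b:m\in\mathbb Z\},\qquad \mathcal L^-(b)=\overline{\operatorname{span}}\{z^m\hat b:m\ge0\}. \tag{1.2}$$

For centered innovations of finite variance, these spaces correspond to the closed linear spans of all the $Y_t$ and of the $Y_t$ with $t\le0$. The classical results [8] are as follows.

- $\mathcal L(b)$ consists of the functions vanishing a.e. on $\{\hat b=0\}$.
- $z^{-1}\hat b\in\mathcal L^-(b)$ if and only if $\int\log|\hat b|=-\infty$.
- For causal $b$, $1\in\mathcal L^-(b)$ if and only if $\hat b$ is outer, that is, $\int\log|\hat b|=\log|b_0|$.

We write $K$ for discrimination distance, $I$ for mutual information, $H$ for discrete entropy and $h$ for differential entropy. The entropy rate of a discrete stationary sequence is $\bar H$. We use the standard properties in [15], and Pinsker's inequality $\|P-Q\|_1^2\le2K(P:Q)$.

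### 1.3. Summary of results

Let $a$ and $b$ be admissible. The main results, in Sect. 2, are

$$\hat a\in\mathcal L(b)\ \Longrightarrow\ (a*X)_0\text{ is }\mathcal Y\text{-measurable}, \tag{1.3}$$

for every innovation law, and

$$\hat a\in\mathcal L^-(b)\ \Longrightarrow\ (a*X)_0\text{ is }\mathcal Y_0\text{-measurable}, \tag{1.4}$$

when $E\log(1+|X_0|)<\infty$. Both implications reverse when $X_0$ has finite Fisher information. This answers the question of Sect. 1.1 (Corollary 2.2).

Section 3 uses the same method to prove Shannon's formula $h(X_0)+\int\log|\hat b|$ for the entropy rate of $Y$, assuming only finite $h(X_0)$ and logarithmic moments of $X_0$ and $Y_0$. For regular symmetric unimodal densities we then compute discrimination rates against ARMA models.

Section 4 shows that (1.4) becomes false if the logarithm is replaced by any function of slower growth.

### 1.4. Relation to previous work

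The general theory of prediction and inversion with infinite variance has mostly concerned linear spans. See Cambanis, Hardin and Weron [2], Miamee and Pourahmadi [14] and, in continuous time, Sauri [18]. For fractional ARIMA processes with stable innovations, Kokoszka and Taqqu [12] obtain an autoregressive inverse when $\lambda>1$ and $|d|<1-1/\lambda$. Example 2.1 shows that (1.3) and (1.4) cannot be reached by linear methods.

The entropy formula for a filter goes back to Shannon [19]. Entropy was applied to nonlinear prediction of finite variance moving averages by Kanter [10] and by Shepp, Slepian and Wyner [21]. Derpich, Müller and Østergaard [4] examine the formula carefully for rational filters. We make no claim of novelty for the bounded case of Theorem 3.1, whose lower bound comes from Zamir and Feder [22].

Comparing two conditionally independent copies, and playing zero entropy against independence, are ideas from the filtering theory of Furstenberg [5] and of Furstenberg, Peres and Weiss [6]. Our converse is Shepp's translation argument [20]. The additional idea here is to treat the large innovations as side information of arbitrarily small entropy.

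## 2. Recovery of linear forms

### 2.1. Observation of the whole process

*Conventions.* In this section $a,b$ are admissible, $Y=b*X$ and $W=a*X$.

Let $\ell_1,\dots,\ell_n$ be linear functionals on a space of dimension $k$, and let $x\in\mathbb R$. Any $k+1$ of the functionals satisfy a linear relation, which excludes one pattern of the inequalities $\ell_t(v)>x$. Sauer's lemma [17] therefore gives

$$\#\{(1[\ell_t(v)>x])_{t\le n}:v\}\le\sum_{i\le k}\binom ni. \tag{2.1}$$

Put $\eta(\tau)=\tau\log(e/\tau)$ and $\eta(0)=0$. This function is increasing and concave on $[0,1]$.

The first lemma bounds the entropy of a filtered sparse sequence, uniformly in the filter and in the sizes of the nonzero entries.

**Lemma 2.1.** *Let $(X,R)$ be jointly stationary, with $X$ i.i.d., $R$ real and $P[R_0\ne0]=\tau$. Let $g$ have finite support, and put $\xi_t=1[(g*R)_t>x]$. Then for every $r\ge0$,*

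$$I((X_{-r},\dots,X_r);\xi_0)\le2(2r+1)\eta(\tau). \tag{2.2}$$

*Proof.* Suppose $g$ is supported in $[-L,L]$. The vector $(\xi_1,\dots,\xi_n)$ depends on $N=n+2L$ coordinates of $R$. Let $J$ be the set of those coordinates which are nonzero. Then $H(J)\le N\eta(\tau)$.

Given $J$ with $|J|=k$, (2.1) shows that the vector takes at most $\sum_{i\le k}\binom Ni\le e^{N\eta(k/N)}$ values. By concavity its conditional entropy given $J$ is at most $N\eta(\tau)$. Thus $\bar H(\xi)\le2\eta(\tau)$.

Put $l=2r+1$. The blocks $B_i=(X_{il-r},\dots,X_{il+r})$ are independent, so

$$nI(B_0;\xi_0)=\sum_{i=1}^nI(B_i;\xi_{il})\le I(B_1,\dots,B_n;\xi_1,\dots,\xi_{nl})\le H(\xi_1,\dots,\xi_{nl}).$$

Divide by $n$ and let $n\to\infty$. Q.E.D.

**Theorem 2.1.** *If $\hat a\in\mathcal L(b)$, then $W_0$ is $\mathcal Y$-measurable.*

*Proof.* Let $X$ and $X'$ be conditionally independent and identically distributed given $Y$. Then $(X,X')$ is stationary, $X'$ has the law of $X$, and $b*X'=Y$ a.s. Put $W'=a*X'$ and $\Delta=W_0-W_0'$. It suffices to prove that $\Delta=0$ a.s.

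Choose real, finitely supported $u_m$ with $\|a-u_m*b\|_2\to0$. For fixed $m$, as $L\to\infty$,

$$\big((a^L-u_m*b^L)*(X-X')\big)_0\to\Delta\quad\text{a.s.}$$

Taking $L=L_m$ large enough, we obtain finitely supported $g_m$ with

$$\|g_m\|_2\to0,\qquad (g_m*(X-X'))_0\to\Delta\ \text{ in probability}. \tag{2.3}$$

Fix $M$. Put $U_j=X_j1[|X_j|\le M]$, define $U'$ likewise, and let $R=(X-U)-(X'-U')$. The sequences $U$ and $U'$ are each bounded and i.i.d., and they have the same mean. Hence $(g_m*(U-U'))_0\to0$ in $L^2$, and by (2.3)

$$(g_m*R)_0\to\Delta\ \text{ in probability}.$$

Moreover $\tau_M=P[R_0\ne0]\le2P[|X_0|>M]$.

Let $x$ be a continuity point of the law of $\Delta$, and let $A\in\sigma(X'_{-r},\dots,X'_r)$. Apply Lemma 2.1 to $(X',R)$ and $g_m$, use Pinsker's inequality, and let $m\to\infty$. This gives

$$\big|P(A\cap[\Delta>x])-P(A)P[\Delta>x]\big|\le\big((2r+1)\eta(\tau_M)\big)^{1/2}.$$

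The right side tends to 0 as $M\to\infty$. So $\Delta$ is independent of $X'$.

Now $W_0=W_0'+\Delta$ has the same law as $W'_0$. The characteristic function of $\Delta$ therefore equals 1 near the origin, and $\Delta=0$ a.s. Q.E.D.

### 2.2. Observation of the past

The next lemma says that side information of small entropy has little effect on one-step prediction, even if its whole future is revealed.

**Lemma 2.2.** *Let $(Y,S)$ be any jointly stationary pair, with $Y$ real, $S$ countably valued and $H(S_0)<\infty$. Put $\mathcal S=\sigma(S_j:j\in\mathbb Z)$. Then for Borel $g$ with $|g|\le1$,*

$$E\big|E[g(Y_1)\mid\mathcal Y_0\vee\mathcal S]-E[g(Y_1)\mid\mathcal Y_0]\big|\le(2H(S_0))^{1/2}. \tag{2.4}$$

*Furthermore,*

$$I(Y_1;\mathcal Y_0\vee\mathcal S)\le I(Y_1;\mathcal Y_0)+H(S_0). \tag{2.5}$$

*Proof.* Take increasing finite partitions $\pi_m$ which generate the Borel sets of $\mathbb R$. Let $\xi_t$ be the cell of $\pi_m$ containing $Y_t$, and let $\mathcal F_m=\sigma(\xi_t:t\le0)$. Pinsker's formula for the entropy of a pair [16] gives

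$$H(\xi_1\mid\mathcal F_m)=\bar H(\xi)\le\bar H(\xi,S)=\bar H(S)+H(\xi_1\mid\mathcal F_m\vee\mathcal S).$$

Thus

$$I(\xi_1;\mathcal S\mid\mathcal F_m)\le H(S_0). \tag{2.6}$$

Add $I(\xi_1;\mathcal F_m)$ to both sides and let $m\to\infty$. Mutual information is continuous along increasing σ-fields, so (2.5) follows.

The left side of (2.6) is the average discrimination distance between the conditional laws of $\xi_1$ given $\mathcal F_m\vee\mathcal S$ and given $\mathcal F_m$. By the inequalities of Pinsker and Jensen, (2.4) holds with $\mathcal F_m$ in place of $\mathcal Y_0$ if $g$ is constant on the cells of some $\pi_{m_0}$ with $m_0\le m$. Let $m\to\infty$ and use martingale convergence. A general $g$ is then handled by approximation in $L^1$. Q.E.D.

Write $\lfloor x\rfloor$ for the integer part of $x$. Our hypothesis will be

$$H(\lfloor X_0\rfloor)<\infty. \tag{2.7}$$

It follows from $E\log(1+|X_0|)<\infty$, by comparison with the law proportional to $(1+k^2)^{-1}$ on $\mathbb Z$. For $M>0$ define

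$$S_j=\lfloor X_j\rfloor\,1[\,|\lfloor X_j\rfloor|>M],\qquad U_j=X_j-S_j-E(X_0-S_0). \tag{2.8}$$

The sequence $U$ is bounded, centered and i.i.d. Under (2.7), $H(S_0)\to0$ as $M\to\infty$. Taking limits of the partial sums shows that

$$c*X-c*U\text{ is }\mathcal S\text{-measurable for every admissible }c. \tag{2.9}$$

**Theorem 2.2.** *Assume (2.7). If $\hat a\in\mathcal L^-(b)$, then $W_0$ is $\mathcal Y_0$-measurable.*

*Proof.* Put $\mathcal G_t=\sigma(Y_s,W_s:s\le t)$. For $t\le0$, the variable $(a*U)_t$ lies in the $L^2$ span of the $(b*U)_s$ with $s\le0$. Hence (2.9) gives

$$\mathcal Y_0\subset\mathcal G_0\subset\mathcal Y_0\vee\mathcal S.$$

Conditioning the difference in (2.4) on $\mathcal G_0$, we obtain

$$E\big|E[g(Y_1)\mid\mathcal G_0]-E[g(Y_1)\mid\mathcal Y_0]\big|\le(2H(S_0))^{1/2}.$$

The left side does not depend on $M$, so it is zero. By stationarity, $Y_{t+1}$ and $\mathcal G_t$ are conditionally independent given $\mathcal Y_t$, for every $t$.

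Since $W_0$ is $\mathcal G_t$-measurable for $t\ge0$, it follows that for bounded Borel $\phi$,

$$E[\phi(W_0)\mid\mathcal Y_{t+1}]=E[\phi(W_0)\mid\mathcal Y_t]\qquad(t\ge0).$$

This martingale is constant, and by Theorem 2.1 it converges to $\phi(W_0)$. Thus $\phi(W_0)=E[\phi(W_0)\mid\mathcal Y_0]$. Q.E.D.

### 2.3. The converse and its consequences

**Theorem 2.3.** *Suppose $X_0$ has an absolutely continuous density $f$ with finite Fisher information $F=\int_{\mathbb R} f'^2/f\,dx$. If $W_0$ is $\mathcal Y$-measurable, then $\hat a\in\mathcal L(b)$. If $W_0$ is $\mathcal Y_0$-measurable, then $\hat a\in\mathcal L^-(b)$.*

*Proof.* Let $T$ be $\mathbb Z$ or $\{t\le0\}$, and suppose $W_0=\Phi(Y_t:t\in T)$ a.s. with $\Phi$ Borel. If $\hat a$ is outside the corresponding span, there is a real $u\in\ell^2$ with $(b*u)_t=0$ for $t\in T$ and $(a*u)_0\ne0$. Scale $u$ so that $Fu_j^2<8$ for all $j$.

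The relation $(a*x)_0=\Phi((b*x)_t:t\in T)$ holds a.s. for $x=X$ and fails a.s. for $x=X+u$. The two laws are therefore singular. But their Hellinger affinity is at least $\prod_j(1-Fu_j^2/8)>0$, a contradiction. Q.E.D.

The classical facts listed after (1.2) now give the following.

**Corollary 2.1.**

(i) *If $\hat b\ne0$ a.e., then $X$ is $\mathcal Y$-measurable.*

(ii) *Assume (2.7), and let $b$ be causal. If $\hat b$ is outer, then $\mathcal Y_0=\sigma(X_t:t\le0)$.*

(iii) *Assume (2.7). If $\int\log|\hat b|=-\infty$, then $\mathcal Y_0=\mathcal Y$.*

*If $X_0$ has finite Fisher information, each condition on $\hat b$ is also necessary.*

**Corollary 2.2.** *Let $X_0$ have finite Fisher information. Then*

$$K(b*X':b*X)=K(X':X)$$

*for all random sequences $X'$ with $K(X':X)<\infty$ if and only if $\hat b\ne0$ a.e. If $b$ is causal and (2.7) holds, the same property for sequences indexed by $t\le0$ holds if and only if $\hat b$ is outer.*

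*Proof.* A measurable inverse of the filter which is valid a.s. for $X$ is also valid a.s. for $X'$. So (1.1) applies in both directions. If there is no inverse, some event $A$ determined by the input is not determined by the output. Let $X'$ have the law of $X$ conditioned on $A$. Then (1.1) is strict, by the strict convexity of $x\log x$. Q.E.D.

*Example 2.1.* Let $X$ be symmetric $\lambda$-stable with $0<\lambda<2$. We exhibit a causal outer $b$ for which $X_0$ is not a limit in probability of linear combinations of the $Y_t$, $t\in\mathbb Z$, although it is $\mathcal Y_0$-measurable. Let $\delta$ be the unit sequence at 0. We need $N_\lambda(u*b-\delta)$ to stay away from 0 over finitely supported $u$.

For $\lambda\le1$ take $\hat b=1-z$. The entries of $u*b-\delta$ sum to $-1$, so $N_\lambda(u*b-\delta)\ge1$.

For $1<\lambda<2$, let $\lambda'$ be the conjugate exponent and choose $\kappa$ with $2/\lambda'<\kappa<1$. The Brownian image of a self-similar Cantor set of dimension $\kappa/2$ a.s. carries a probability measure whose Fourier transform is $O(|t|^{-\kappa/2}(\log|t|)^{1/2})$ [9, Ch. 17]. By Hölder continuity the image has upper box dimension at most $\kappa$. Wrap it around the circle, obtaining a set $E$ and a measure $\mu$ on it with $\hat\mu\in\ell^{\lambda'}$.

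Since $\log\operatorname{dist}(\cdot,E)$ is integrable, Carleson's construction [3] gives an outer function $g$, of class $C^2$ on the closed disc, which vanishes on $E$. Then $\hat b(z)=g(z)\overline{g(\bar z)}$ is outer and has real summable coefficients. Integrating $\hat u\hat b-1$ against $\mu$ and using Hölder's inequality gives $\|u*b-\delta\|_\lambda\ge1/\|\hat\mu\|_{\lambda'}$.

*Remark 2.1.* The function $(1-z)^{-d}$ is outer. So fractionally integrated symmetric stable noise determines its innovations causally for every $\lambda\in(0,2)$ and every $d<1-1/\lambda$.

*Remark 2.2.* The $\ell^2$ criterion fails for general families of linear forms, so the shift structure matters. Let $X$ be symmetric $\lambda$-stable with $\lambda<2$. Take disjoint sets $B_k$ of size $2^k$, and put $Z_k=2^{-k/2}\sum_{j\in B_k}X_j$. By averaging, the coefficient vector of $Z_1$ is in the $\ell^2$ span of those of the $Z_1-Z_k$. But the scales of the $Z_k$ grow geometrically, so the laws of $(Z_k)$ and $(Z_k+1)$ are not singular. Hence the differences do not determine $Z_1$.

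## 3. Entropy and discrimination rates

### 3.1. The entropy rate

Let $V$ be stationary, with $E\log(1+|V_1|)<\infty$ and $h(V_1)>-\infty$. Then $h(V_1)$ is finite. The mean entropy of the conditional law of $V_1$ given a σ-field $\mathcal G$ is $h(V_1\mid\mathcal G)=h(V_1)-I(V_1;\mathcal G)$. With $V^{[n]}=(V_1,\dots,V_n)$, the chain rule gives

$$\bar h(V)\equiv\lim_n n^{-1}h(V^{[n]})=h(V_1\mid V_t,\,t\le0)\in[-\infty,\infty).$$

We shall use Szegő's limit theorem [7]: the $n\times n$ Toeplitz matrices $T_n$ with symbol $|\hat b|^2$ satisfy $(2n)^{-1}\log\det T_n\to\int\log|\hat b|$, including when the limit is $-\infty$.

**Theorem 3.1.** *Let $Y=b*X$ with $b$ admissible. Suppose that $h(X_0)$, $E\log(1+|X_0|)$ and $E\log(1+|Y_0|)$ are finite. Then*

$$\bar h(Y)=h(X_0)+\int\log|\hat b|. \tag{3.1}$$

*Proof.* Use (2.8), and put $V=b*U$ and $\epsilon=H(S_0)$. We have $h(U_0\mid S_0)=h(X_0)-\epsilon$, so $|h(U_0)-h(X_0)|\le\epsilon$. Adding an independent variable does not decrease entropy, so $h(Y_1)$ and $h(V_1)$ are finite.

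By (2.9),

$$h(Y_1\mid\mathcal Y_0\vee\mathcal S)=h\big(V_1\mid\sigma(V_t:t\le0)\vee\mathcal S\big).$$

Applying (2.5) to both $Y$ and $V$ gives $\bar h(V)-\epsilon\le\bar h(Y)\le\bar h(V)+\epsilon$. Since $\epsilon$ can be made arbitrarily small, it suffices to prove (3.1) for the bounded innovations $U$.

For the lower bound, let $A=(b_{t-j})$ with $1\le t\le n$ and $|j|\le L$. The Zamir–Feder inequality [22] states that a linear image of independent variables has at least the entropy of the same image of independent Gaussians with the same entropies. Hence

$$h(V^{[n]})\ge h\big(A(U_j)_{|j|\le L}\big)\ge nh(U_0)+\tfrac12\log\det AA^{\mathsf T}.$$

Let $L\to\infty$ and apply Szegő's theorem.

For the upper bound, suppose first that $\int\log|\hat b|=-\infty$. Comparison with the Gaussian vector of the same covariance then gives $\bar h(V)=-\infty$.

Otherwise, let $u$ be real and finitely supported, with $\hat u$ free of zeros on the circle. Let $C_n$ be the associated $n\times n$ circulant matrix, so that $n^{-1}\log|\det C_n|\to\int\log|\hat u|$. All but a bounded number of the coordinates of $C_nV^{[n]}$ have the law of $(u*V)_0$, and the others have bounded variance. Subadditivity of entropy gives

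$$\bar h(V)\le h((u*V)_0)-\int\log|\hat u|. \tag{3.2}$$

We can choose such $u$ with $\hat u\hat b\to1$ in $L^2$ and $\int\log|\hat u|\to-\int\log|\hat b|$. Indeed, take a measurable branch $w$ of $-\log\hat b$ with bounded imaginary part and $w(\bar z)=\overline{w(z)}$. Truncate its real part, take a Fejér mean of high order, exponentiate, and approximate uniformly by a partial Fourier sum. Dominated convergence justifies each step.

For these $u$ we have $(u*V)_0\to U_0$ in $L^2$. Entropy is upper semicontinuous under such convergence, because the discrimination distance to a fixed Gaussian is lower semicontinuous. So (3.2) gives the upper bound. Q.E.D.

*Remark 3.1.* If $b$ is also causal with $b_0\ne0$, then (3.1) yields

$$I\big(Y_1;(X_t)_{t\le0}\mid\mathcal Y_0\big)=\int\log|\hat b|-\log|b_0|.$$

The left side is the average discrimination distance between the predictive laws with and without knowledge of the past innovations. It does not depend on the innovation law.

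### 3.2. Discrimination from ARMA models

Assume now that $X_0$ has a positive, absolutely continuous density $f$ which is even, nonincreasing on $[0,\infty)$, and satisfies

$$|f'(x)/f(x)|\le C/(1+|x|). \tag{3.3}$$

This is the condition $M(h/r)<\infty$ of [11]. Symmetric stable densities of index $\lambda<2$ meet all these assumptions. The function $\rho=-\log f$ is Lipschitz, bounded below, and $O(\log(2+|x|))$.

Let $\beta=(1,\beta_1,\dots,\beta_p)$ and $\gamma=(\gamma_0,\dots,\gamma_q)$ with $\gamma_q\ne0$. The roots of $\hat\beta$ and $\hat\gamma$ are unrestricted. Define the model $Y'$ by

$$(\beta*Y')_t=(\gamma*X)_t\quad(t\ge1),\qquad Y'_t=0\quad(t\le0).$$

**Theorem 3.2.** *Let $f$ and $Y'$ be as above. Let $b,c$ be admissible with $\hat\beta\hat b=\hat\gamma\hat c$, and put $Y=b*X$ and $Z=c*X$. If $X_0$, $Y_0$ and $Z_0$ have finite logarithmic moments, then*

$$\lim_n\frac1nK(Y^{[n]}:Y'^{[n]})=E\rho(Z_0)-h(X_0)+\int\log|\hat\gamma|-\int\log|\hat b|. \tag{3.4}$$

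*Proof.* Let $\Gamma$ be the $n\times(n+q)$ matrix sending $(x_{1-q},\dots,x_n)$ to $(\gamma*x)^{[n]}$. Let $D_n$ be the largest absolute value of its $n\times n$ minors, and let $J$ be the set of $q$ columns omitted from that minor. The Cauchy–Binet formula and Szegő's theorem give $n^{-1}\log D_n\to\int\log|\hat\gamma|$.

The vectors $v\in\ker\Gamma$ are parametrized by their coordinates $v_J$, and $|v_t|\le\sum_{j\in J}|v_j|$ by Cramer's rule. The density $g_n$ of $(\gamma*X)^{[n]}$ satisfies

$$g_n(\Gamma x)=D_n^{-1}\int_{\mathbb R^q}\prod_tf(x_t+v_t)\,dv_J. \tag{3.5}$$

Convolution by $\beta$ with zero initial values has determinant 1 and sends $Y'^{[n]}$ to $(\gamma*X)^{[n]}$. It sends $Y^{[n]}$ to $\Gamma\tilde Z$, where $\tilde Z_t=Z_t$ for $t>p-q$. The first $p$ entries of $\tilde Z$ are found by solving backwards, and are fixed finite linear combinations of values of $Y$ and $Z$. Thus

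$$K(Y^{[n]}:Y'^{[n]})=-h(Y^{[n]})-E\log g_n(\Gamma\tilde Z).$$

By Theorem 3.1, it remains to show that $e_n=-n^{-1}E\log(D_ng_n(\Gamma\tilde Z))$ tends to $E\rho(Z_0)$.

Restrict the integral (3.5) to $|v_j|\le1/n$ for $j\in J$. Since $\rho$ is Lipschitz, this gives $e_n\le E\rho(Z_0)+O(n^{-1}\log n)$.

In the other direction, integrating out the factors with $t\in J$ gives

$$e_n\ge n^{-1}E\inf_{v\in\ker\Gamma}\sum_{t\notin J}\rho(\tilde Z_t+v_t).$$

Replace $\rho$ by $\rho_A=\min(\rho,A)$, which is bounded, Lipschitz, and constant outside a bounded interval. Fix $\epsilon>0$. With an error at most $\epsilon+O(1/n)$, we may make three further changes:

- sum over $1\le t\le n$;
- replace $\tilde Z_t$ by $(c^L*X)_t$ clipped to $[-L,L]$, with $L$ large;
- round each $v_t$ to the nearest point of a fixed finite set.

By (2.1), the number of rounded vectors is polynomial in $n$. For each of them the summands are bounded and $2L$-dependent. Hoeffding's inequality, applied on residue classes modulo $2L+1$, shows that the expected largest deviation of these sums from their means is $O((n\log n)^{1/2})$. Letting $\epsilon\to0$ and $L\to\infty$, we get

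$$\liminf_n e_n\ge\inf_{s\in\mathbb R}E\rho_A(Z_0+s).$$

The variable $Z_0$ is symmetric and unimodal, being a limit of sums of independent variables of that kind. By Anderson's inequality [1], the infimum is attained at $s=0$. Now let $A\to\infty$. Q.E.D.

*Example 3.1.* For standard Cauchy innovations and $b,c\in\ell^1$, the calculation in [11, Example 2.1] turns (3.4) into

$$2\log\frac{1+N_1(c)}2+\int\log|\hat\gamma|-\int\log|\hat b|.$$

Take $\hat b=1-z$ and $\hat\gamma=1$. Then $c_0=1$ and $\sum c_k=0$, so $N_1(c)\ge2$. The rate against every autoregressive model $Y'$, of any order, is thus at least $2\log(3/2)$. Nevertheless, by Corollary 2.1, the true conditional law of $Y_1$ given $\mathcal Y_0$ is a translate of the standard Cauchy law.

## 4. Sharpness of the logarithmic moment

We construct innovations whose rare large values in the future destroy the information needed for exact prediction. In this section sequences are identified with their Fourier series, $H^2$ is the Hardy space, and norms are those of $L^2$. Put

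$$\theta(z)=\exp\Big(-\frac14\,\frac{1+z}{1-z}\Big).$$

This is a singular inner function. All subspaces below are invariant under conjugation of the coefficients, so approximating functions can be taken with real coefficients.

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $\Lambda$ contain each nonnegative integer independently with probability $1/s$, where $s$ is a positive integer. Fix a real polynomial $q$ and $\epsilon>0$. With probability tending to 1 as $s\to\infty$, there is a real polynomial $v$ with exponents in $\Lambda$ such that*

$$\|v\|\le\epsilon e^{Cs},\qquad\operatorname{dist}(q-v,\theta^2H^2)\le\epsilon.$$

*The choice of $v$ depends only on the part of $\Lambda$ in a finite interval determined by $s$.*

*Proof.* Let $L_j(x)=\sum_m\binom jm(-x)^m/m!$ be the Laguerre polynomials. The functions $e^{-x/2}L_j(x)$ form an orthonormal basis of $L^2(0,\infty)$, and

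$$\sum_je^{-x/2}L_j(x)z^j=\frac1{1-z}\exp\Big(-\frac x2\,\frac{1+z}{1-z}\Big).$$

Under the resulting isometry with $H^2$, translation by 1 becomes multiplication by $\theta^2$. For a polynomial $g=\sum g_jz^j$ it follows that

$$\operatorname{dist}(g,\theta^2H^2)\le\sup_{0\le x\le1}\Big|\sum_jg_jL_j(x)\Big|. \tag{4.1}$$

Put $n=10^4s$ and $R=8ns$. The $4n$ intervals $[2is,(2i+1)s)$, $0\le i<4n$, meet $\Lambda$ independently, each with probability at least $1-1/e$. With probability tending to 1 we can therefore choose $j_1<\dots<j_n$ in $\Lambda\cap[0,R]$ with gaps at least $s$.

Fix an integer $j\in[0,R]$. The Lagrange weights $w_i=\prod_{l\ne i}(j-j_l)/(j_i-j_l)$ satisfy

$$\sum_i|w_i|\le\sum_i\frac{(R/s)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(16n)^{n-1}}{(n-1)!}\le(16e)^n. \tag{4.2}$$

The terms of $L_j(x)$ with $m<n$ form a polynomial in $j$ of degree less than $n$, which these weights reproduce exactly. For indices in $[0,R]$ and $0\le x\le1$, the remaining terms total at most

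$$\sum_{m\ge n}\frac{R^m}{m!^2}\le\sum_{m\ge n}\Big(\frac{e^2R}{n^2}\Big)^m\le2(0.006)^n.$$

By (4.1) and (4.2),

$$\operatorname{dist}\Big(z^j-\sum_iw_iz^{j_i},\ \theta^2H^2\Big)\le2\big(1+(16e)^n\big)(0.006)^n\to0.$$

Apply this to each monomial of $q$. Since $16e<e^4$, the constant $C=4\cdot10^4$ suffices. Q.E.D.

**Theorem 4.1.** *Let $\varphi\ge0$ be nondecreasing on $[0,\infty)$, with $\varphi(x)=o(\log x)$ as $x\to\infty$. There are a symmetric innovation law with finite Fisher information and $E\varphi(|X_0|)<\infty$, and an admissible $b$ with $\int\log|\hat b|=-\infty$, such that $Y_0$ is not $\mathcal Y_{-1}$-measurable.*

*Proof.* Choose a nondecreasing concave $\omega\ge0$ with $\omega(t)=o(t)$ and $\varphi(x)\le\omega(\log(1+x))$. The innovations will be

$$X_j=V_jG_j,\qquad V_j=1+\sum_{k\ge1}x_k1[j\in\Lambda_k],\qquad x_k=e^{Cs_k}. \tag{4.3}$$

Here the $G_j$ are standard normal, each integer belongs to $\Lambda_k$ with probability $1/s_k$, and all these choices are independent.

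Along with the $s_k$, we construct real polynomials $o_k$ of degree $d_k$, with $0<|o_k|\le1$ on the closed disc. On the circle put

$$b^{(k)}=|o_k|^2,\qquad\Theta_k=o_k/\bar o_k.$$

We also construct random $u^{(k)}\in\Theta_kH^2$, depending on $\Lambda_1,\dots,\Lambda_k$ and taking finitely many values. Since $|o_k|^2\Theta_k=o_k^2$, we will have

$$(b^{(k)}*u^{(k)})_t=0\qquad(t<0). \tag{4.4}$$

Start with $o_0=u^{(0)}=1$. At stage $k$ write $o,d,\Theta,u$ for the objects of stage $k-1$, and let $\epsilon=10^{-k}$.

*Choice of $s_k$.* We have $\Theta=z^d/B$, where $B=z^do(1/z)/o(z)$ is a finite Blaschke product. The inner functions $\theta^2$ and $zB$ have no common factor, so $\theta^2H^2+zBH^2$ is dense in $H^2$ by Beurling's theorem. Multiplying by $\Theta$, we find for each value of $u$ a polynomial $q$ with

$$\operatorname{dist}(u-z^{d+1}q,\ \Theta\theta^2H^2)<\epsilon.$$

Note that $z^{d+1}\theta^2H^2\subset\Theta\theta^2H^2$, and apply Lemma 4.1 to the part of $\Lambda_k$ beyond $d$. If $s_k$ is large, then on an event $A_k$ of probability at least $1-\epsilon$ there are $v$ supported in $\Lambda_k\cap(d,\infty)$ and $g\in H^2$ with

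$$\|v\|\le\epsilon x_k,\qquad\|u-v-\Theta\theta^2g\|<2\epsilon. \tag{4.5}$$

Off $A_k$ put $g=0$. We can arrange that $g$ takes finitely many values. We also take $s_k$ so large that

$$(2d+1)/s_k\le\epsilon,\qquad\omega(Cs_k+1)/s_k\le\epsilon. \tag{4.6}$$

*Choice of $o_k$.* Put $o_k=o\pi$ and $u^{(k)}=\Theta_kg$. Here $\pi$ is a Taylor polynomial of $\theta(rz)$, with $r<1$ close to 1 and with degree so high that $0<|\pi|\le1$ on the closed disc. Note that $\pi(0)=e^{-1/4}$.

Such $\pi$ can be made to approach $\theta$ in measure on the circle. Then $|\pi|^2\to1$ and $\pi/\bar\pi\to\theta^2$ boundedly in measure. We can therefore arrange, for every value of $g$, that

$$\|u^{(k)}-\Theta\theta^2g\|\le\epsilon,\qquad\|b^{(k)}-b^{(k-1)}\|\le\frac{\epsilon}{1+x_1+\dots+x_k+\|g\|}. \tag{4.7}$$

On $A_k$ we have $\|u^{(k)}-u^{(k-1)}+v\|\le3\epsilon$. Since $V_j\ge1$ everywhere and $V_j\ge x_k$ on the support of $v$,

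$$\Big(\sum_j\big(u_j^{(k)}-u_j^{(k-1)}\big)^2/V_j^2\Big)^{1/2}\le4\epsilon. \tag{4.8}$$

The sequence $b^{(k-1)}$ has norm at most 1 and is supported in $[-d,d]$, so $(b^{(k-1)}*v)_0=0$. Together with (4.7) and $\|u^{(k)}\|=\|g\|$, this gives on $A_k$

$$\big|(b^{(k)}*u^{(k)})_0-(b^{(k-1)}*u^{(k-1)})_0\big|\le4\epsilon. \tag{4.9}$$

*The innovation law.* By (4.6), $V_0$ is finite a.s. The law of $X_0$ is a mixture of centered normal laws of variance at least 1, so its Fisher information is at most 1. Subadditivity of $\omega$ and (4.6) give

$$E\varphi(|X_0|)\le E\omega(\log(1+|G_0|))+\sum_ks_k^{-1}\omega(\log(1+x_k))<\infty.$$

*The filter.* The functions $|o_k|^2$ decrease, and by (4.7) they converge in $L^2$ to some $\hat b$ with $\|\hat b-1\|\le1/9$. For every $k$,

$$\int\log|\hat b|\le2\log o_k(0)=-k/2,$$

so the integral is $-\infty$.

By (4.6) and the Borel–Cantelli lemma, a.s. for all large $k$ no $\Lambda_l$ with $l>k$ meets $[-d_k,d_k]$. For these $k$, (4.7) gives

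$$\sum_jV_j^2\big(b^{(k)}_{-j}-b^{(k-1)}_{-j}\big)^2\le10^{-2k}.$$

By stationarity of $V$, it follows that a.s., for every $t$, the sequences $(V_jb^{(k)}_{t-j})_j$ converge in $\ell^2$ to $(V_jb_{t-j})_j$. In particular $b$ is admissible.

*Failure of prediction.* The event $\bigcap_k A_k$ has probability at least $8/9$. On it, (4.8) shows that $(u_j^{(k)}/V_j)_j$ converges in $\ell^2$, say to $(u_j/V_j)_j$. Passing to the limit in (4.4) and (4.9), we get

$$(b*u)_t=0\quad(t<0),\qquad(b*u)_0\ge5/9.$$

Given the sets $\Lambda_k$, the sequence $X$ is Gaussian, and its law is equivalent to that of $X+u$ because $\sum u_j^2/V_j^2<\infty$. This translation changes $Y_0$ and leaves every $Y_t$ with $t<0$ unchanged. So $Y_0$ cannot be a.s. equal to a function of those variables. Q.E.D.

*Remark 4.1.* Theorem 4.1 shows that the logarithm is the optimal moment for (1.4) and for Corollary 2.1(iii), whereas (1.3) needs no moment. The filter constructed is two-sided. We do not know whether the special case of causal outer filters, Corollary 2.1(ii), holds without (2.7).
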